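# Positive PI control of gene expression: Global tracking of protein mean and variance when mRNA is not sub-Poissonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive PI controllers are known to regulate the protein mean of a gene expression circuit globally, but the mean and variance together only locally. Global regulation of both is proved here for all integrator states and all initial moments whose mRNA variance is at least the mRNA mean. Some restriction of this kind is shown to be unavoidable. First, any PI loop on the mean that has a nonnegative proportional gain and is exponentially stable near the operating point yields global tracking of mean and variance, once a sufficiently slow integrator acts on mRNA degradation. This holds uniformly over compact sets of parameters and references. Second, when the protein degradation rate is known, one explicit PI controller globally tracks every admissible reference, for every translation rate below a prescribed bound and with no small-gain requirement.

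**Keywords:** Stochastic gene expression; variance control; positive PI control; global stability.

## I. Introduction

Light-sensitive promoters and real-time fluorescence measurements allow a computer to regulate gene expression in a cell population [3]. The natural outputs are the moments of the protein distribution. The inputs are reaction rates and cannot be negative, so even a PI controller produces a nonlinear loop whose integrators may wind up.

Briat and Khammash [1] studied this loop for the two-stage model of gene expression. Their main theorem states that a positive PI controller acting on transcription stabilizes the protein mean globally if its gains satisfy $k_2>0$ and $k_1>k_2/\gamma_p$, where $\gamma_p$ is the protein degradation rate. With mRNA degradation as a second input they obtained local tracking of mean and variance, and they left global stability open. Their later paper [2] enlarges the gain region for the mean, but its result for the variance is again local.

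The one-input problem belongs to absolute stability theory, where sharp results exist for third-order systems [4] and for certain plants with an integrator and a delay [5]. The two-input problem is bilinear and lies outside that framework. Low-gain integral control [6], [7] does not settle it either, because it assumes a plant that is stable for frozen inputs. Here the mRNA stops decaying when the second input is off, and the mean loop may be unstable when that input is small.

This paper extends the global theorem of [1] to mean and variance. Theorem 4 does so under a weaker condition on $(k_1,k_2)$, namely $k_1\ge0$ and local exponential stability of the mean loop, provided the variance integrator is slow. Theorem 5 gives a single controller for the whole unbounded set of admissible references, provided $\gamma_p$ is known. Both assume that the initial mRNA distribution is not sub-Poissonian, and Proposition 3 shows that this assumption cannot simply be dropped.

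*Outline:* Section II sets up the model. Section III contains an auxiliary result on the mean, and Section IV the main results. Numerical values are given in Section V.

*Notations:* We write $\varphi(v)=\max\{0,v\}$ and, for $r>0$,
$$\Phi(v,r):=\int_r^v(\varphi(s)-r)\,ds=\tfrac12(\varphi(v)-r)^2+r\varphi(-v).$$
This function vanishes only at $v=r$, tends to infinity with $|v|$, and satisfies $\partial_r\Phi=r-v$. Differential inequalities hold almost everywhere.

## II. Problem Statement

### A. Moment equations and control law

Let $x_1,x_2$ be the mRNA and protein means, and let $\Sigma=\begin{bmatrix}x_3&x_4\\x_4&x_5\end{bmatrix}$ be their covariance matrix. The inputs are the transcription rate $u_1$ and the mRNA degradation rate $u_2$. The translation rate $k_p$ and the rate $\gamma_p$ are positive constants. The model of [1] is
$$\begin{aligned}
\dot x_1&=u_1-u_2x_1,&\dot x_2&=k_px_1-\gamma_px_2,\\
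\dot x_3&=u_1+u_2x_1-2u_2x_3,&\dot x_4&=k_px_3-(\gamma_p+u_2)x_4,\\
\dot x_5&=k_px_1+\gamma_px_2+2k_px_4-2\gamma_px_5.
\end{aligned}\tag{1}$$
With $e_1=\mu_*-x_2$, $e_2=\sigma_*^2-x_5$ and $\dot I_i=e_i$, the control law is
$$\begin{aligned}
u_1&=\varphi(k_1e_1+k_2I_1+k_3e_2+k_4I_2),\\
u_2&=\varphi(k_5e_1+k_6I_1+k_7e_2+k_8I_2).
\end{aligned}\tag{2}$$
The matrix $K_I=\begin{bmatrix}k_2&k_4\\k_6&k_8\end{bmatrix}$ is assumed invertible. The admissible references [1] form the set
$$\mathcal A=\{(\mu_*,\sigma_*^2):\ 0<\mu_*<\sigma_*^2<(1+k_p/\gamma_p)\mu_*\}.$$
Each of them determines exactly one equilibrium with positive inputs, called *the equilibrium* below. It satisfies
$$u_2^*=\frac{k_p\mu_*}{\sigma_*^2-\mu_*}-\gamma_p,\quad x_1^*=x_3^*=\frac{\gamma_p\mu_*}{k_p},\quad x_4^*=\frac{\gamma_p\mu_*}{\gamma_p+u_2^*},\quad u_1^*=u_2^*x_1^*.$$

Initial conditions are taken in
$$\mathcal S=\{(x,I)\in\mathbb R^7:\ x_1\ge0,\ x_2\ge0,\ \Sigma\succeq0,\ x_3\ge x_1\}.$$
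This set contains empty cells and all steady states under constant positive inputs. It places no constraint on the integrators.

### B. Normalized model

Measure time in units of $1/\gamma_p$ and set
$$m=\frac{x_1}{x_1^*},\quad y=\frac{x_2}{\mu_*},\quad d=\frac{x_3-x_1}{x_1^*},\quad w=\frac{x_4}{x_4^*},\quad z=\frac{x_5-x_2}{\sigma_*^2-\mu_*},$$
$$U=\frac{u_1}{\gamma_px_1^*}=\varphi(v_1),\qquad b=\frac{u_2}{\gamma_p}=\varphi(v_2),\qquad a=\frac{u_2^*}{\gamma_p}.$$
Here $v_1,v_2$ are the correspondingly rescaled arguments in (2). They replace $I_1,I_2$ as state variables. System (1) becomes
$$\begin{aligned}
\dot m&=U-bm,\qquad \dot y=m-y,\qquad \dot d=-2bd,\\
\dot w&=(1+a)(m+d)-(1+b)w,\qquad \dot z=2(w-z).
\end{aligned}\tag{3}$$
The equilibrium is $m=y=w=z=1$, $d=0$, $v_1=v_2=a$, and a tilde denotes deviation from it. As the reference ranges over $\mathcal A$, the pair $(\mu_*,a)$ ranges over $(0,\infty)^2$.

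**Property 1.** Solutions starting in $\mathcal S$ exist for all $t\ge0$ and remain in $\mathcal S$. With $E(t)=\exp(-\int_0^tb)$, they satisfy
$$d=d(0)E^2,\qquad \frac{d}{dt}\frac mE=\frac UE\ge0,\qquad \frac{d}{dt}\frac wE\ge(1+a)\frac mE-\frac wE.\tag{4}$$
△

*Proof.* The terms $-bm$, $-2bd$ and $-bw$ cannot increase the norm of the normalized state. All other terms grow at most linearly, so there is no finite escape time. The signs of $x_1$, $x_2$ and $d$ are clearly preserved. The matrix $\Sigma$ solves a differential Lyapunov equation with forcing $\operatorname{diag}(u_1+u_2x_1,\ k_px_1+\gamma_px_2)\succeq0$, so it stays positive semidefinite. Finally, (4) follows from (3) and $d\ge0$. ∎

## III. Mean control

Take $k_3=k_4=0$ and put
$$\beta=k_1k_p/\gamma_p^2,\qquad \kappa=k_2k_p/\gamma_p^3,\qquad J=v_1+\beta y.$$
The mean loop reads
$$\dot m=\varphi(J-\beta y)-bm,\qquad \dot y=m-y,\qquad \dot J=\kappa(1-y).\tag{5}$$
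For $b\equiv a$, its characteristic polynomial at the equilibrium is
$$s^3+(1+a)s^2+(a+\beta)s+\kappa.\tag{6}$$
This polynomial is Hurwitz exactly when $0<\kappa<(1+a)(a+\beta)$, that is,
$$k_2>0\quad\text{and}\quad k_1>\frac{k_2}{\gamma_p+u_2^*}-\frac{\gamma_pu_2^*}{k_p}.\tag{7}$$

The next lemma is only a tool. It amounts to a particular choice of the multiplier in the Popov test of [2, Theorem 4], and a direct proof is included for completeness.

**Lemma 2.** If $k_1\ge0$, (7) holds and $b\equiv a$, then the equilibrium of (5) is globally asymptotically stable in $\mathbb R^3$. △

*Proof.* Let $h=1+a$, $v=\tilde J-\beta\tilde y$, $\phi=\varphi(a+v)-a$ and $\zeta=\dot y+h\tilde y-a\tilde J/\kappa$. Then
$$\ddot y+h\dot y+a\tilde y=\phi=\dot\zeta,\qquad \dot v=-\beta\dot y-\kappa\tilde y,\qquad \phi(v-\phi)\ge0.$$
Define
$$q=\frac{\beta(a+\beta)+h\kappa}{a\kappa}>0,\qquad \delta=\frac{(h(a+\beta)-\kappa)(h\kappa+\beta^2)}{a\kappa}>0,$$
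$$p_2=\beta^2/a,\qquad p_1=(h^2+\delta+p_2)/h,\qquad p_3=ap_1+hp_2+2h\beta.$$
Since $p_1>0$ and $p_1p_3>p_2^2$, the function
$$V=q\,\Phi(a+v,a)+\frac{\kappa}{2a}\zeta^2+\frac{p_1}2\dot y^2+p_2\tilde y\dot y+\frac{p_3}2\tilde y^2$$
is positive definite and proper. The identities $p_1=q\beta+2h-\kappa/a$ and $p_2=q\kappa-\beta-h\kappa/a$ give
$$\dot V=-\phi(v-\phi)-(\phi-h\dot y+\beta\tilde y)^2-\delta\dot y^2.$$
If $\dot V\equiv0$, then $\dot y\equiv0$ and $a\tilde y=\phi=-\beta\tilde y$, so $\tilde y=\phi=v=0$. LaSalle's principle [8] concludes. ∎

## IV. Mean and variance control

### A. Fundamental limitations

When both inputs are off, the mRNA distribution is frozen. This prevents tracking from arbitrary initial moments, whatever the gains.

**Proposition 3.** For every admissible reference and every controller (2) with $K_I$ invertible, there is an initial condition with $x_1,x_2>0$, $\Sigma\succ0$ and $x_3<x_1$ whose tracking error is constant and nonzero. △

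*Proof.* For $U=b=0$, every point with $y=m$ and $z=w=(1+a)(m+d)$ is a rest point of (3). Since $K_I$ is invertible, we can choose $(y,z)$ arbitrarily close to $(1,1)$ so that both entries of $K_Ie$ are negative. We can also choose $I(0)$ so that both arguments in (2) are negative. These arguments then decrease forever, and $x$ does not move. At this point $x_3/x_1$ is close to $1/(1+a)<1$, and $\det\Sigma=x_2x_3>0$. ∎

Taking $e=0$ in this construction gives further equilibria with zero inputs, all outside $\mathcal S$. The uniqueness of the equilibrium stated in [1] should therefore be read as uniqueness among equilibria with positive inputs.

### B. Global and robust stabilization

Consider the mean controller of [1] together with one integrator for the variance:
$$u_1=\varphi(k_1e_1+k_2I_1),\qquad u_2=\varphi(k_8I_2).\tag{8}$$

**Theorem 4.** Let $k_1\ge0$ and $k_2>0$. Let $\mathcal P$ be a compact set of values $(k_p,\gamma_p,\mu_*,\sigma_*^2)$, each having positive rates and an admissible reference, and each satisfying (7). Then there is $\bar k>0$ such that, for all $k_8\in(-\bar k,0)$ and all points of $\mathcal P$, the equilibrium of (1), (8) is locally exponentially stable and attracts every solution starting in $\mathcal S$.

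Conversely, if the second inequality in (7) is strictly reversed, the equilibrium is unstable for all sufficiently small $|k_8|>0$. △

*Proof.* The closed loop consists of (3), (5) and
$$\dot v_2=\epsilon\,(\chi y+(1-\chi)z-1),\qquad \epsilon=-\frac{k_8\sigma_*^2}{\gamma_p^2},\quad \chi=\frac{\mu_*}{\sigma_*^2}\in(0,1).$$
At $\epsilon=0$, the Jacobian in these coordinates has the roots of (6) among its eigenvalues. If the inequality is strictly reversed, two of them have positive real part. The converse follows by continuity.

For the direct statement, $C$ and $c$ denote positive constants that depend only on $k_1$, $k_2$ and $\mathcal P$. Every smallness requirement on $\epsilon>0$ depends only on these data. The time from which an estimate holds may depend on the solution.

*Step 1: $d\to0$.* Suppose that $\int_0^\infty b<\infty$. By (4), $m$ has a limit $m_\infty\in[0,\infty]$. Then $y\to m_\infty$, and the lower limits of $w$ and $z$ are at least $(1+a)m_\infty$.

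If $m_\infty<1$, then $J\to\infty$ and $U\to\infty$, so $m\to\infty$, which is absurd. If $m_\infty\ge1$, then $\liminf\dot v_2>0$, so $b\to\infty$, which is also absurd. Hence $\int_0^\infty b=\infty$ and $d\to0$.

*Step 2: the moments are ultimately bounded.* Since $\chi y+(1-\chi)z=x_5/\sigma_*^2\ge0$, we have $\dot b\ge-\epsilon$. Let $Q=J-4b$. For $\epsilon\le\kappa/4$,
$$\dot Q\le\kappa(2-y),\qquad Q-\beta y\le\dot m+b(m-4)\le\varphi(Q).\tag{9}$$

Suppose that $Q\ge Q_0>0$ on some interval, and put $\eta=4/Q_0$ and $\bar m=\min\{m,4\}$. Treating the cases $m<4$ and $m\ge4$ separately gives $\eta(\dot{\bar m}+\beta y)\ge4-m$. Thus $Y=y+\eta\bar m\ge0$ satisfies $\dot Y\ge4-(1+\eta\beta)Y$. From two time units after the start of the interval onward,
$$y\ge\frac{4(1-e^{-2})}{1+\eta\beta}-4\eta.$$
Fix $Q_0$ so large that the right-hand side is at least $3$. Then $\dot Q\le-\kappa$ at those times, while $\dot Q\le2\kappa$ always. So $Q$ falls below $Q_0$ at some time, and from then on
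$$Q\le Q_1:=Q_0+4\kappa.\tag{10}$$

Next consider a later interval on which $m\ge5$. After one time unit, $y\ge3$. After $T=1+Q_1/\kappa$ time units, $Q\le0$, and (9) gives $\dot m\le-b$. By Step 1, $m$ falls below $5$ at some time. Afterwards it never exceeds $5+Q_1T$.

Let $\xi=(\tilde m,\tilde y,\tilde w,\tilde z)$. Using (3) and shifting the time origin, we may now assume that (10) holds, $|\xi|\le C$ and $d\le\epsilon$ for all $t\ge0$.

*Step 3: a slow variable.* Define
$$F(b)=\chi+(1-\chi)\frac{1+a}{1+b}\in[\chi,1+a],\qquad G(v)=\int_a^v\frac{ds}{F(\varphi(s))},$$
$$R(b)=\frac1{F(b)}-1=\frac{(1-\chi)(b-a)}{(1+b)F(b)},\qquad H=\frac{1-\chi}{F(b)}\left(\frac{(1+a)\tilde y-\tilde w}{1+b}-\frac{\tilde z}2\right),$$
and set
$$N=G(v_2)+\epsilon\,(\tilde J/\kappa-H).$$
From (3),
$$z=\frac{(1+a)(y+\dot y+d)-\dot w}{1+b}-\frac{\dot z}2.$$
Substitute this in $\dot v_2$ and use $\dot J/\kappa=1-y$. The terms in $y$, $\dot y$, $\dot w$ and $\dot z$ cancel, leaving
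$$\frac{\dot N}\epsilon=-R(b)+\frac{(1-\chi)(1+a)}{(1+b)F(b)}\,d-\dot b\,\partial_bH.$$
We have $|H|+|\partial_bH|\le C|\xi|$ for all $b\ge0$, and $|\dot b|\le\epsilon|\xi|$. Therefore
$$|\dot N/\epsilon+R(b)|\le C(|d|+\epsilon|\xi|^2)\le C\epsilon.\tag{11}$$
This estimate holds even when the mean loop is unstable at the current value of $b$.

*Step 4: recovery from windup.* On any interval $[t_0,t]$ where $J\le0$ and $b\ge a/4$, we have $U=0$. By (3), the integrals of $m$, $d$, $y$, $|w|$ and $|z|$ over that interval are then at most $C$. Hence
$$J(t)\ge J(t_0)-C,\qquad v_2(t)\le v_2(t_0)+\epsilon\,(C-(t-t_0)).\tag{12}$$

We claim that $v_2\ge a/2$ and $J\ge0$ at some time $t_1$. Otherwise $J<0$ whenever $v_2\ge a/2$. By (12), $v_2$ is then below $a/2$ at some time, and afterwards stays below $a/2+C\epsilon\le3a/4$. By (11), $\dot N\ge c\epsilon$ from then on. This is impossible, since $v_2$ and, by (10), $J$ are bounded above, and hence so is $N$.

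*Step 5: $b$ approaches $a$.* Let $[t_1,t_2)$ be the maximal interval starting at $t_1$ on which $v_2>a/4$. There, (10) and (12) give $-C\le J\le Q_1+4b$. Since $c|\tilde b|\le|G(b)|\le C|\tilde b|$, it follows that
$$|N-G(b)|\le C\epsilon\,(1+|G(b)|).\tag{13}$$
Both $G(b)$ and $R(b)$ have the sign of $\tilde b$, and $|R(b)|\ge c\min\{|\tilde b|,1\}$. By (11) and (13), there is a constant $C_1$ such that, for small $\epsilon$,
$$|N|\ge C_1\epsilon\quad\Longrightarrow\quad\frac{d}{dt}|N|\le-\epsilon^2.\tag{14}$$

In particular, $N\ge\min\{N(t_1),-C_1\epsilon\}\ge G(a/2)-C\epsilon$ on $[t_1,t_2)$. A finite $t_2$ would give $N(t_2)\le G(a/4)+C\epsilon$, a contradiction for small $\epsilon$. Thus $t_2=\infty$. By (13) and (14), eventually $|\tilde b|\le C\epsilon$ and $|J|\le C$.

*Step 6: convergence.* The vector $X=(\xi,\tilde J)$ now satisfies $|X|\le C$ and
$$|\dot X-f(X)|\le C(|\tilde b|+|d|)\le C\epsilon,$$
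where $f$ is the vector field for $b=a$ and $d=0$. This field is globally Lipschitz. Its origin is globally asymptotically stable by Lemma 2, because $w$ and $z$ are stable linear filters of $m$. Near the origin $f(X)=A_0X$, with $A_0$ Hurwitz.

Let $P$ solve $A_0^TP+PA_0=-2\,\mathrm{Id}$. Choose $r_0>0$, uniformly on $\mathcal P$, so that $f$ is linear on $\mathcal E=\{X^TPX\le r_0\}$. By compactness and continuous dependence, solutions of $\dot X=f(X)$ starting in $|X|\le C$ reach $\{X^TPX<r_0/2\}$ within a time that is uniform in the initial point and on $\mathcal P$. By Gronwall's lemma, the true solution reaches $\mathcal E$ when $\epsilon$ is small. In $\mathcal E$,
$$\frac{d}{dt}X^TPX\le-|X|^2+C(\tilde b^2+d^2),$$
so for small $\epsilon$ it remains there.

From the first inequality in (11), the bound $|N-G(b)|\le C\epsilon|X|$ and Young's inequality,
$$\frac{d}{dt}\frac{N^2}{2\epsilon}\le-c\tilde b^2+C(\epsilon^2|X|^2+d^2).$$
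Also $\frac{d}{dt}d^2\le-ad^2$. Choose $\eta_1>0$ small, then $\eta_2$ large, then $\epsilon$ small. The function
$$W=\frac{N^2}{2\epsilon}+\eta_1X^TPX+\eta_2d^2$$
then satisfies $\dot W\le-c(\tilde b^2+|X|^2+d^2)$. For fixed $\epsilon$, $W$ lies between two positive multiples of $\tilde b^2+|X|^2+d^2$, so the solution converges to the equilibrium.

These last differential inequalities also hold in a full neighborhood of the equilibrium, which gives local exponential stability. ∎

The bound $\bar k$ does not depend on the initial condition, so the result is global on $\mathcal S$ and not merely semiglobal. Step 6 is the usual composite Lyapunov argument for two time scales [8], and Steps 1–5 bring every solution to the region where it applies.

The hypothesis $k_1>k_2/\gamma_p>0$ of [1] implies (7) for every admissible reference. Every mean controller certified in [1] is therefore covered.

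### C. One controller for all references

The bound $\bar k$ depends on $\mathcal P$, and $\mathcal A$ is not compact. To cover all of $\mathcal A$, the mean error is fed to the degradation rate, and the zeros of the controller cancel the protein poles. Set
$$\zeta_1=e_1+\gamma_pI_1,\qquad \zeta_2=e_2-e_1+2\gamma_p(I_2-I_1),$$
$$u_1=\varphi\big(g_1(\zeta_1-\nu\zeta_2)\big),\qquad u_2=\varphi(-g_2\zeta_1).\tag{15}$$
This law has the form (2), with $\det K_I=-2g_1g_2\nu\gamma_p^2$. Its gains depend neither on the reference nor on $k_p$.

The proof follows the principle of passivity-based PI control [9], in which a storage function of the plant is added to one of the controller. The main point is a non-quadratic storage function that works with the same gains at every reference.

**Theorem 5.** Let $\gamma_p,g_1,g_2,\nu>0$. If $0<k_p\le\gamma_p/(2\nu)$, then for every reference in $\mathcal A$ the equilibrium of (1), (15) is locally exponentially stable and attracts every solution starting in $\mathcal S$. If $k_p>\gamma_p/(2\nu)$, the equilibrium is unstable for some references in $\mathcal A$. △

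*Proof.* Put
$$\lambda=\frac{2\nu k_p}{\gamma_p},\quad \ell=\frac\lambda{1+a},\quad \alpha_1=\frac{g_1k_p}{\gamma_p^2},\quad \alpha_2=\frac{g_2\mu_*}{\gamma_p},\quad p=\tilde m-\ell\tilde w.$$
In normalized time, $\dot\zeta_1=-\mu_*\tilde m$ and $\dot\zeta_2=-2(\sigma_*^2-\mu_*)\tilde w$. Hence
$$\dot v_1=-\alpha_1p,\qquad \dot v_2=\alpha_2\tilde m.\tag{16}$$

*Step 1: local behavior.* The variables $d$, $y$ and $z$ contribute the eigenvalues $-2a$, $-1$ and $-2$. With $\psi=(\tilde m,\ \tilde m-\tilde w/(1+a))^T$, the rest of the linearization is equivalent to
$$\ddot\psi+\begin{bmatrix}a&0\\0&1+a\end{bmatrix}\dot\psi+M\psi=0,\qquad M=\begin{bmatrix}\alpha_1(1-\lambda)+\alpha_2&\alpha_1\lambda\\ \alpha_1(1-\lambda)+\frac{a\alpha_2}{1+a}&\alpha_1\lambda\end{bmatrix}.$$
If $\lambda\le1$, then $M$ has positive entries and a positive determinant. A diagonal change of coordinates makes it symmetric positive definite and leaves the damping matrix unchanged. The linearization is thus exponentially stable.

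If $\lambda>1$, consider the coefficient $aM_{22}+(1+a)M_{11}$ of $s$ in the characteristic polynomial of this second-order system. It is negative for small $a$ and $\mu_*$, which gives instability.

From now on $\lambda\le1$, so $0<\ell<1$.

*Step 2: reduction to $w\ge0$.* If $m\equiv0$, then $U\equiv0$, and (4) gives $\liminf w\ge0$. By (16), $\liminf\dot v_1\ge\alpha_1(1-\ell)>0$, which contradicts $U\equiv0$. So $m$ is positive at some time, and (4) shows that $w>0$ from some time on. We take that time as the origin.

*Step 3: a Lyapunov inequality.* Define
$$a_d=a+(1+a)d\ge a,\qquad \rho=(1+a)(m+d)-w=a_d+(1+a)\tilde m-\tilde w.$$
Then
$$\dot w=\rho-bw,\qquad \dot p=U-b(p+1-\ell)-\ell\rho.$$
Let $g(w)=\frac23(\sqrt w-1)^2(2\sqrt w+1)$. This function is $C^1$ on $[0,\infty)$ and satisfies
$$g'=2(\sqrt w-1),\qquad wg'-\tilde w=\tfrac32g,\qquad \tilde w-g'=(\sqrt w-1)^2\le\tfrac32g.$$
Consider
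$$V=\frac{p^2}{2(1-\ell)}+\ell g(w)+\frac{\Phi(v_1,a_d)}{\alpha_1(1-\ell)}+\frac{\Phi(v_2,a_d)}{\alpha_2}.$$
Differentiating and using $\tilde m=p+\ell\tilde w$, we find that the terms in $U$ cancel:
$$\dot V=-b\left(\frac{p^2}{1-\ell}+\frac32\ell g\right)-\ell D+\dot a_d\left(\frac{a_d-v_1}{\alpha_1(1-\ell)}+\frac{a_d-v_2}{\alpha_2}\right),\tag{17}$$
where
$$D=\frac{(\rho-a_d)p}{1-\ell}+a_d\tilde w-\rho g'.$$

With $\theta=a/(a+1-\lambda)\in(0,1]$, we have
$$\frac p{1-\ell}=\theta\,\frac{\rho-a_d}a+(1-\theta)\tilde w.$$
Consequently,
$$D=\theta\left(\frac{(\rho-a_d)^2}a+a_d\tilde w-\rho g'\right)+(1-\theta)\rho\,(\sqrt w-1)^2.$$
Since $a\le a_d$, the first bracket is at least
$$\frac{(\rho-a_d)^2}{a_d}+a_d\tilde w-\rho g'=\frac{(\rho-a_d\sqrt w)^2}{a_d}\ge0.$$
Thus $D\ge-\frac32\varphi(-\rho)\,g$.

In the last term of (17), $\dot a_d=-2(1+a)bd\le0$ and $v_i-a_d\le\sqrt{2\Phi(v_i,a_d)}$. We obtain, for a constant $C$,
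$$\dot V\le-b\left(\frac{p^2}{1-\ell}+\frac32\ell g\right)+C\big(\varphi(-\rho)+bd\big)(1+V).\tag{18}$$

*Step 4: boundedness.* By (3), $\int_0^\infty bd\le d(0)/2$ and
$$\dot\rho=(1+a)U-(1+b)\rho-(1+a)bd.$$
It follows that $\frac{d}{dt}\varphi(-\rho)\le-\varphi(-\rho)+(1+a)bd$. So $\varphi(-\rho)$ is integrable and tends to zero.

By (18) and Gronwall's lemma, $V$ is bounded. It also has a limit, since it is nonnegative and $\dot V$ is bounded above by an integrable function. As $a\le a_d\le a_d(0)$, the variables $p$, $w$, $v_1$ and $v_2$ are bounded, and hence so is the whole state.

*Step 5: convergence.* From (16),
$$\frac{d}{dt}\left(\frac{v_1}{\alpha_1}+(1-\lambda)\frac{v_2}{\alpha_2}+\ell w\right)=\ell(a_d-bw)\ge\ell(a-bw).\tag{19}$$
Therefore $\int_0^\infty b=\infty$ along every bounded solution. In particular, $d\to0$.

The $\omega$-limit set of our solution is compact and invariant. On it $d=0$, $\rho\ge0$ and $V$ is constant. By (18), every solution in this set satisfies $bp=bg=0$. By (19), it also has $b>0$ on some time interval.

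On that interval $m=w=1$, and (3) gives $b=a$ and $U=a$. The autonomous subsystem $(m,w,v_1,v_2)$ is thus at its equilibrium, and by uniqueness of solutions it is there at all times. Hence the original solution satisfies $(m,w,v_1,v_2)\to(1,1,a,a)$, and $y,z\to1$ follows from (3). ∎

The simultaneous stabilization argument of [1] is local. It finds a common direction for the gains but does not bound their admissible size uniformly over $\mathcal A$. Theorem 5 does not rely on that argument, and it supplies fixed gains for the whole set.

## V. Examples

We use the rates $k_p=0.06$ and $\gamma_p=0.0066$ from [1], in the units of (1).

### A. Slow variance loop

Take $u_2^*=0.03$, which corresponds to $\sigma_*^2/\mu_*\approx2.64$, and take $k_1=0.01$. The theorem of [1] certifies global tracking of the mean for $0<k_2<6.6\cdot10^{-5}$. Theorem 4 certifies tracking of mean and variance from all of $\mathcal S$ for $0<k_2<4.86\cdot10^{-4}$, with $k_8<0$ small enough. For $k_2>4.87\cdot10^{-4}$ and small $|k_8|$, the equilibrium is unstable.

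### B. Common controller

Take $\nu=0.05$. The law (15) becomes
$$\begin{aligned}
u_1&=g_1\,\varphi(1.05\,e_1+0.00726\,I_1-0.05\,e_2-0.00066\,I_2),\\
u_2&=g_2\,\varphi(-e_1-0.0066\,I_1).
\end{aligned}$$
For any $g_1,g_2>0$, it tracks every $\mu_*>0$ and every ratio $\sigma_*^2/\mu_*\in(1,10.09)$ from all of $\mathcal S$. The same gains work for every $k_p\le0.066$, over the corresponding admissible set.

## VI. Conclusion

Global convergence under positive PI control has been extended from the protein mean to the protein mean and variance, for initial mRNA distributions that are not sub-Poissonian. With a slow variance loop and $k_1\ge0$, local exponential stability of the mean loop suffices, and the result is robust over compact parameter sets. With a known protein degradation rate, one explicit controller serves all admissible references.

Theorem 4 gives no explicit value for $\bar k$, and it covers neither $k_1<0$ nor equality in (7). It also remains open whether a single PI controller can be global over all of $\mathcal A$ when $\gamma_p$ is uncertain.
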